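# The Worst-Case Type I Error of Permutation Tests for Incomplete Paired Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-wise studentized permutation tests for incomplete paired functional data can lose their level when the two unpaired samples differ in size and covariance. We ask how large the error can be. Let $r\ge1$ be the ratio of the unpaired sample sizes and $z$ the standard normal $(1-\alpha)$-quantile. For the integral-type test and every $\alpha\le0.12$, we prove that the supremum of the asymptotic type I error over all covariance functions and all proportions of complete pairs is exactly $1-\Phi(z/r^2)$. For a nominal level of 5% and $r=2$, this is 34%. For a given proportion of complete pairs, we determine the supremum at all sufficiently small levels. The factor $r^2$ is then replaced by an explicit constant, which decreases only to $r$ as the data become complete. The proofs rest on dimension-free quantile comparisons for centred Gaussian quadratic forms.

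**Keywords:** Behrens–Fisher problem, Ehrhard's inequality, Majorization, Matched pairs, Permutation test.

## 1 Introduction and Motivation

Tests for mean functions are often built by studentizing at every time point and then taking an integral or a supremum. For scalar data, studentization makes permutation tests asymptotically exact under unequal variances (Janssen, 1997), also for incomplete pairs (Amro & Pauly, 2017). For vectors, coordinate-wise studentization is not enough, and research has concentrated on repairs such as prepivoting (Chung & Romano, 2016; Fogarty, 2021).

Baumeister et al. (2026) met this difficulty for incomplete paired functional data. They showed that the permutation limit and the null limit of their statistics differ in general. Nevertheless, their tests kept the level in heteroscedastic simulations, and they suggested point-wise validity as an explanation. This raises a quantitative question: *how much protection does point-wise studentization guarantee, and how much do the complete pairs add?*

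For the unstudentized two-sided test of scalar means, the limits in Romano (1990) give the worst case $2\{1-\Phi(z_{1-\alpha/2}/\sqrt r)\}$. Hagemann (2019) bounds the size of permutation tests for finitely many heterogeneous normal variables. We know of no counterpart for point-wise studentized functional or multivariate statistics.

For the integral-type statistic, the task is to compare two Gaussian quadratic forms with the same mean. Bakirov (1995) and Roosta-Khorasani and Székely (2015) compare such forms under majorization at thresholds above twice the mean; see also Székely and Bakirov (2003). With many comparable weights, that region lies far beyond the usual critical values. Hallman (2024) reduces a better threshold to the location of a mode, for which he conjectures a bound. We instead prove comparisons at a fixed tail probability, whatever the number of weights.

The main contributions are

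1. the exact range of the asymptotic type I error of the integral-type test at all conventional levels, and the optimal factor for correcting its critical value,
2. the exact effect of any given proportion of complete pairs at small levels, and its limit for nearly complete data at levels up to 8%,
3. and the monotonicity of upper quantiles of centred Gaussian quadratic forms in their weights.

Section 2 recalls the model and the tests. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses what remains open. The proofs are collected in Appendix A.

## 2 The Model and the Permutation Tests

Let $\mathbf X=(X_1,X_2)^\top$ be a process on $[0,1]$ with mean function $\boldsymbol\eta=(\eta_1,\eta_2)^\top$ and covariance function $\boldsymbol\Gamma$. Write $\mathbf V=\mathbf X-\boldsymbol\eta$, and let $\gamma_1$, $\gamma_2$ and $\gamma_d$ be the covariance functions of $X_1$, $X_2$ and $X_1-X_2$. Among $n$ subjects, $n_1$ provide both curves, $n_2$ only the first and $n_3$ only the second. The hypothesis is $\mathcal H_0:\eta_1=\eta_2$. We use the conditions of Baumeister et al. (2026).

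**Assumption 1.**

- (A1) The subjects are i.i.d. with continuous paths, and curves are missing completely at random.
- (A2) For some $J\ge2$ and some metric $\zeta$ generating the usual topology, $\mathrm E\|\mathbf V(0)\|^J<\infty$ and $\mathrm E\|\mathbf V(s)-\mathbf V(t)\|^J\le C\zeta(s,t)^J$. The packing numbers satisfy $\int_0^1\mathrm D(\epsilon,\zeta)^{2/J}d\epsilon<\infty$.
- (A3) Every matrix $\boldsymbol\Gamma(t,t)$ is positive definite.
- (A4) $n_i/(n_2+n_3)\to\kappa_i>0$ for $i\in\{1,2,3\}$.

We label the components so that the *imbalance* $r=\kappa_2/\kappa_3$ is at least one.

Let $T_c(t)$ be the paired $t$-statistic of the complete pairs and $T_m(t)$ the Welch statistic of the unpaired curves. For weights $a_n\to a\in[0,1]$, put
$$
K_n(t)=\sqrt{a_n}\,T_c^2(t)+\sqrt{1-a_n}\,T_m^2(t),\qquad I_n=\int_0^1K_n(t)\,dt,\qquad S_n=\sup_tK_n(t).
$$
Critical values are obtained by randomly swapping the curves within each complete pair and, independently, permuting the pooled unpaired curves. The proposed weight is $a_n=2n_1/(n+n_1)$. Its limit takes every value in $(0,1)$ as $\kappa_1$ varies, whatever $r$ is. The choice $a=0$ gives the ordinary two-sample test based on point-wise Welch statistics.

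Define
$$
\gamma_0=\gamma_1+r\gamma_2,\qquad \gamma_\pi=r\gamma_1+\gamma_2 .
$$
Let $Z_0,Z_\pi,Z_d$ be independent centred Gaussian processes with unit variances and with the correlation functions of $\gamma_0,\gamma_\pi,\gamma_d$. Theorems 2 and 3 of Baumeister et al. (2026) state that, under Assumption 1 and $\mathcal H_0$,
$$
I_n\xrightarrow{d}\int_0^1\big(\sqrt a\,Z_d^2+\sqrt{1-a}\,Z_0^2\big)\,dt,
$$
whereas the permutation distribution converges in probability to the law obtained by replacing $Z_0$ with $Z_\pi$. The same holds for $S_n$ with a supremum in place of the integral.

The null rejection probability of the level-$\alpha$ permutation test based on $I_n$ therefore has a limit, which we denote by $\rho(\boldsymbol\Gamma)$. Suprema and infima over $\boldsymbol\Gamma$ refer to all models satisfying Assumption 1, and are taken after $n\to\infty$. We write $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(1-\alpha)$.

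## 3 Worst-Case Type I Error

### 3.1 The effect of the imbalance

The first theorem gives the full range of the asymptotic type I error.

**Theorem 2.** *Let $\alpha\le0.12$. For every $a\in[0,1]$ and every $\boldsymbol\Gamma$,*
$$
\bar\Phi(r^2z)\ \le\ \rho(\boldsymbol\Gamma)\ \le\ \bar\Phi(z/r^2). \tag{1}
$$
*For $a=0$, the bounds equal $\inf_{\boldsymbol\Gamma}\rho$ and $\sup_{\boldsymbol\Gamma}\rho$. They are also the limits of these two quantities as $a\downarrow0$. They are approached by Gaussian trigonometric polynomials.*

In particular, (1) is sharp for the proposed weight over the designs with imbalance $r$. Studentization gives both limit laws the same mean, which keeps the error below $1/2$. Their scales can still differ by $r^2$. One factor $r$ comes from exchanging $\gamma_0$ and $\gamma_\pi$, and the other from dividing by different variance functions.

The bound can be refined when the covariances are comparable, and it yields a correction of the test. We write $\gamma\preceq\gamma'$ if $\gamma'-\gamma$ is positive semidefinite.

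**Corollary 3.** *Let $\alpha\le0.12$.*

1. *On the class $k_1\gamma_1\preceq\gamma_2\preceq k_2\gamma_1$, where $0<k_1\le k_2<\infty$, Theorem 2 holds with $r^2$ replaced by*
$$
\frac{(1+rk_2)(r+k_1)}{(r+k_2)(1+rk_1)}.
$$
2. *Let $q_n^*$ be the permutation critical value and $m_n=\sqrt{a_n}+\sqrt{1-a_n}$. The test that rejects if $I_n>m_n+r^2(q_n^*-m_n)$ has asymptotic type I error at most $\alpha$ for all $a$ and $\boldsymbol\Gamma$. No smaller factor has this property.*

For proportional covariances the constant in the first part is one. In the heteroscedastic simulations of Baumeister et al. (2026), both covariance functions are multiples of the Brownian bridge covariance. Thus $Z_0$ and $Z_\pi$ have the same law there, which explains the accurate levels they observed.

### 3.2 The effect of the complete pairs

The paired statistic is calibrated correctly, so it dilutes the error of the Welch statistic. Its covariance $\gamma_d$ is tied to $\gamma_1$ and $\gamma_2$, and an unfavourable model must balance the two effects. This problem over covariance functions reduces to a maximum over two numbers. For $x,y\in[0,1]$, let
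$$
\ell_0=\frac{r+x^2}{1+ry^2},\qquad \ell_\pi=\frac{1+rx^2}{r+y^2},\qquad \ell_d=\frac{(1-x)^2}{(1+y)^2}, \tag{2}
$$
and, for $a<1$, let
$$
c=c(a,r)=\max_{x,y\in[0,1]}\left\{\frac{(1-a)\ell_0^2+a\ell_d^2}{(1-a)\ell_\pi^2+a\ell_d^2}\right\}^{1/2}. \tag{3}
$$

**Theorem 4.** *Let $r>1$ and $0<a<1$.*

1. *For every $\alpha<1/2$, we have $\sup_{\boldsymbol\Gamma}\rho\ge\bar\Phi(z/c)$ and $\inf_{\boldsymbol\Gamma}\rho\le\bar\Phi(cz)$.*
2. *There is an $\alpha_0(r)>0$, not depending on $a$, such that for all $\alpha\le\alpha_0(r)$,*
$$
\sup_{\boldsymbol\Gamma}\rho(\boldsymbol\Gamma)=\bar\Phi(z/c),\qquad\inf_{\boldsymbol\Gamma}\rho(\boldsymbol\Gamma)=\bar\Phi(cz).
$$
3. *For $\alpha\le0.08$, the bounds (1) hold with $r^2$ replaced by*
$$
\bar c=r\left\{1+\Big(1-\frac1r\Big)\Big(\frac{1-a}{a}\Big)^{1/4}\right\}^2 .
$$

The proof also shows that $c$ is the supremum of the ratio of the standard deviations of the two limit laws.

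**Corollary 5.** *The constant $c(a,r)$ is non-increasing in $a$, with limits $r^2$ as $a\downarrow0$ and $r$ as $a\uparrow1$. For $\alpha\le0.08$,*
$$
\lim_{a\uparrow1}\ \sup_{\boldsymbol\Gamma}\rho(\boldsymbol\Gamma)=\bar\Phi(z/r).
$$

At $a=1$ the test is asymptotically exact. Hence the worst case jumps as soon as any positive proportion of the pairs is incomplete and $r>1$.

### 3.3 The supremum-type statistic

For comparison, a simple example shows that no bound like (1) holds for $S_n$.

**Proposition 6.** *Let $r>1$, $a<1$ and $\alpha,\epsilon\in(0,1)$. There is a Gaussian null model with smooth paths under which the permutation test based on $S_n$ rejects with probability at least $1-\epsilon$ for all large $n$.*

## 4 Numerical Illustration

Table 1 evaluates the formulas at the nominal level of 5%. For these imbalances, even nearly complete functional data allow a larger error than the unstudentized scalar test.

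**Table 1.** Supremum of the asymptotic type I error, in percent.

| Imbalance $r$ | 1.1 | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $I_n$, all proportions of complete pairs | 8.7 | 14.6 | 23.2 | 34.0 | 42.7 |
| $I_n$, nearly complete data ($a\uparrow1$) | 6.7 | 9.4 | 13.6 | 20.5 | 29.2 |
| Scalar, unstudentized, two-sided | 6.2 | 8.0 | 11.0 | 16.6 | 25.8 |

The NO$_2$ analysis of Baumeister et al. (2026) has $(n_1,n_2,n_3)=(17,23,10)$, so that $r=2.3$ and $a=34/67$. Inserting $(x,y)=(1/3,1/7)$ into (3) gives $c>3.62$. By Theorems 2 and 4, the worst case for these proportions lies between 32% and 38%. This is a statement about the design. It does not put their finding in doubt, which their bootstrap tests also support.

## 5 Discussion

Point-wise studentization gives the integral-type permutation test a dimension-free guarantee, but the guarantee weakens quickly with the imbalance. Complete pairs can at best reduce the distortion factor from $r^2$ to $r$. The extremal curves have many small principal components and covariances that are far from proportional. Corollary 3 covers milder cases. Without such information, a bootstrap or prepivoted test is the safer choice for unbalanced designs.

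Two questions remain. First, for fixed $0<a<1$, the formula $\bar\Phi(z/c)$ is proved only below a level $\alpha_0(r)$ that we have not made explicit. At 5% we have the lower and upper bounds of Theorems 2 and 4, which meet as $a\downarrow0$ and as $a\uparrow1$. We conjecture that the lower bound is exact at this level too. Second, the thresholds $0.12$ and $0.08$ have not been optimized.

## References

Amro, L., & Pauly, M. (2017). Permuting incomplete paired data: A novel exact and asymptotic correct randomization test. *J. Stat. Comput. Simul.*, 87.

Bakirov, N. K. (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. *Theory Probab. Appl.*, 40, 340–348.

Baumeister, M., Amro, L., Smaga, Ł., & Pauly, M. (2026). Resampling-based inference for incomplete paired functional data. arXiv preprint.

Chung, E., & Romano, J. P. (2016). Multivariate and multiple permutation tests. *J. Econometrics*, 193, 76–91.

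Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 281–301.

Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Hagemann, A. (2019). Permutation inference with a finite number of heterogeneous clusters. arXiv:1907.01049.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Harremoës, P. (2016). Bounds on tail probabilities in exponential families. arXiv:1601.05179.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.*, 36, 9–21.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 271–272. Birkhäuser.

Marshall, A. W., Olkin, I., & Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications* (2nd ed.). Springer.

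Paouris, G., & Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 46.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *J. Amer. Statist. Assoc.*, 85, 686–692.

Roosta-Khorasani, F., & Székely, G. J. (2015). Schur properties of convolutions of gamma random variables. *Metrika*, 78.

Székely, G. J., & Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126, 184–202.

## A Proofs and Mathematical Theory

### A.1 Centred Gaussian Quadratic Forms

Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables with density $\varphi$. For a non-zero summable sequence $w\ge0$, put
$$
Y_w=\sum_jw_j(\xi_j^2-1).
$$
For $z\in\mathbb R$, let $q_w(z)$ be the $\Phi(z)$-quantile of $Y_w$, so that $Y_w$ has the law of $q_w(\xi)$. The distribution function of $Y_w$ is continuous, and it is strictly increasing on its support. Hence $q_w(z)$ is continuous in $w\in\ell^1$. For $\theta\ge0$ and $h>0$, define
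$$
\Lambda_w(\theta)=\log\mathrm Ee^{\theta Y_w}=\sum_{m\ge2}\frac{(2\theta)^m}{2m}\sum_jw_j^m,\qquad \Lambda_w^*(h)=\sup_{\theta\ge0}\{\theta h-\Lambda_w(\theta)\}.
$$

Ehrhard's (1983) inequality states that, for the standard Gaussian measure $P$ on $\mathbb R^m$, convex sets $A,B$ and $0<p<1$,
$$
\Phi^{-1}\big(P(pA+(1-p)B)\big)\ge p\,\Phi^{-1}(P(A))+(1-p)\,\Phi^{-1}(P(B)).
$$
The following consequences use the arguments of Kwapień (1994) and Paouris and Valettas (2018). For gamma laws, the third part is Theorem 4 in Harremoës (2016).

**Proposition 7.**

1. *The function $q_w$ is convex, $q_w(0)\le0$, and $q_w(z/k)\le q_w(z)/k$ for $k\ge1$.*
2. *For finitely many weights, the density of $Y_w$ is non-increasing to the right of the median.*
3. *For $h>0$, $\Pr(Y_w>h)\le\bar\Phi\big(\sqrt{2\Lambda_w^*(h)}\big)$.*

*Proof.* For finitely many weights, Ehrhard's inequality for the sublevel sets of $Y_w$ shows that $\psi=q_w^{-1}$ is concave. So $q_w$ is convex, and this extends to all $w$ by continuity. Jensen's inequality gives $q_w(0)\le\mathrm EY_w=0$, and the first part follows.

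The density is $\varphi(\psi)\psi'$. Both factors are non-increasing where $\psi\ge0$, which gives the second part.

Finally, write $h=q_w(z)$, so that $z>0$. Let $g$ be a subgradient of $q_w$ at $z$. Then $q_w(\xi)\ge h+g(\xi-z)$, and hence
$$
\Lambda_w(\theta)\ge\theta h-\theta gz+\theta^2g^2/2\ge\theta h-z^2/2 .
$$
Thus $2\Lambda_w^*(h)\le z^2$. ∎

Write $w\prec_{\rm w}w'$ if, for every $k$, the sum of the $k$ largest entries of $w$ is at most that of $w'$. Because of the centring, larger weights do not make $Y_w$ stochastically larger. They do, however, raise its upper quantiles.

**Proposition 8.** *We have $q_w(z)\le q_{w'}(z)$ in each of the following cases:*

1. *$w\le w'$ entry-wise and $\bar\Phi(z)\le0.12$;*
2. *$w\prec_{\rm w}w'$ and $\bar\Phi(z)\le0.08$.*

*Proof.* In the second case, arrange both sequences decreasingly. Truncating both at the same index and adding $\epsilon>0$ to all remaining entries preserves either hypothesis. By continuity, we may therefore work on $(0,\infty)^m$.

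Let $Q=\sum_iw_i\xi_i^2$, and let $E,E'$ be independent standard exponential variables, independent of $Q$. Denote the densities of $Q$, $Q+2w_jE$ and $Q+2w_jE+2w_kE'$ by $f$, $f_j$ and $f_{jk}$, and their survival functions by $\bar F$, $\bar F_j$ and $\bar F_{jk}$. All three variables are Gaussian quadratic forms, since $2E\sim\chi_2^2$.

Adding $2w_jE$ multiplies the Laplace transform by $(1+2w_js)^{-1}$. As in Székely and Bakirov (2003), comparison of Laplace transforms gives, on $(0,\infty)$,
$$
\frac{\partial\bar F}{\partial w_j}=f_j,\qquad f=f_j+2w_jf_j',\qquad f_k=f_{jk}+2w_jf_{jk}',\qquad \bar F_j(x)=\mathrm E\big[\xi_j^2\mathbf 1\{Q>x\}\big]. \tag{4}
$$
Let $\beta=\bar\Phi(z)$ and $x=q_w(z)+\sum_iw_i$, so that $\bar F(x)=\beta$. Implicit differentiation yields
$$
\frac{\partial q_w(z)}{\partial w_j}=\frac{f_j(x)}{f(x)}-1=-\frac{2w_jf_j'(x)}{f(x)}. \tag{5}
$$
If $\beta\le0.12$, then
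$$
\bar F_j(x)\le\tfrac94\beta+\mathrm E\big(\xi^2-\tfrac94\big)_+=\tfrac94\beta+3\varphi(\tfrac32)-\tfrac52\bar\Phi(\tfrac32)<0.27+0.222<\tfrac12 .
$$
So $x$ exceeds the median of $f_j$, and $f_j'(x)\le0$ by Proposition 7. With (5), this proves the first case.

Now let $\beta\le0.08$ and $j\ne k$. We claim that $f_{jk}'(x)\le0$. Otherwise $f_{jk}(x)<f_k(x)$ by (4). Integrating the middle identities in (4), with the indices exchanged, gives $\bar F_k=\bar F+2w_kf_k$ and $\bar F_{jk}=\bar F_j+2w_kf_{jk}$. Hence
$$
\begin{aligned}
\bar F_{jk}(x)&\le\bar F_j(x)+\bar F_k(x)-\bar F(x)=\mathrm E\big[(\xi_j^2+\xi_k^2-1)\mathbf 1\{Q>x\}\big]\\
&\le4\beta+\mathrm E(\chi_2^2-5)_+=4\beta+2e^{-5/2}<\tfrac12 .
\end{aligned}
$$
Proposition 7 then gives $f_{jk}'(x)\le0$, a contradiction. Therefore
$$
(w_j-w_k)\Big(\frac{\partial q_w(z)}{\partial w_j}-\frac{\partial q_w(z)}{\partial w_k}\Big)=-\frac{2(w_j-w_k)^2f_{jk}'(x)}{f(x)}\ge0 .
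$$
By the Schur–Ostrowski criterion, $w\mapsto q_w(z)$ is Schur-convex. An increasing Schur-convex function preserves $\prec_{\rm w}$ (Marshall et al., 2011, Section 3.A). ∎

### A.2 Proof of Theorem 2 and Corollary 3

Let $R_0,R_\pi,R_d$ be the integral operators on $L^2[0,1]$ whose kernels are the correlation functions of $\gamma_0,\gamma_\pi,\gamma_d$. Let $\lambda,\mu,\nu$ be their decreasing eigenvalue sequences, each of which sums to one. Form the concatenations
$$
w=(\sqrt{1-a}\,\lambda,\ \sqrt a\,\nu),\qquad w^\pi=(\sqrt{1-a}\,\mu,\ \sqrt a\,\nu).
$$
By the Karhunen–Loève expansion, the two limit laws are those of $Y_w$ and $Y_{w^\pi}$, both shifted by $\sqrt a+\sqrt{1-a}$. Thus
$$
\rho(\boldsymbol\Gamma)=\Pr\big(Y_w>q_{w^\pi}(z)\big). \tag{6}
$$

**The bounds.** Put $\phi(k)=(1+rk)/(r+k)$. Then
$$
\gamma_0-\phi(k)\gamma_\pi=\frac{r^2-1}{r+k}(\gamma_2-k\gamma_1).
$$
On the class in Corollary 3, it follows that $\phi(k_1)\gamma_\pi\preceq\gamma_0\preceq\phi(k_2)\gamma_\pi$. Without restrictions, the same holds with $\phi(0)=1/r$ and $\phi(\infty)=r$. Let $k=\phi(k_2)/\phi(k_1)$, which is $r^2$ in the unrestricted case.

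Let $L$ be multiplication by $\{\gamma_\pi(t,t)/\gamma_0(t,t)\}^{1/2}$. Then $R_0\preceq\phi(k_2)LR_\pi L$ and $\|L\|^2\le1/\phi(k_1)$. The min-max principle gives $\lambda\le k\mu$, and in the same way $\mu\le k\lambda$. Hence $w\le kw^\pi$ and $w^\pi\le kw$. By Propositions 7 and 8,
$$
q_w(z/k)\le\frac{q_w(z)}k\le q_{w^\pi}(z)\le\frac{q_{w^\pi}(kz)}k\le q_w(kz). \tag{7}
$$
With (6), this proves (1) and the bounds in Corollary 3. The corrected test has limiting rejection probability $\Pr(Y_w>r^2q_{w^\pi}(z))$, which is at most $\alpha$ by the second inequality in (7).

**Sharpness.** We use one component to set the point-wise variances and another to set the fluctuations of the statistic. Let $\mathbf M\ne0$ be a positive semidefinite and $\mathbf W$ a positive definite $2\times2$ matrix, and put
$$
\boldsymbol\Gamma_N(s,t)=\frac{\mathbf M}{N^2}\sum_{j=1}^N\cos2\pi j(s-t)+\frac{\mathbf W}{N^4}\sum_{j=N+1}^{N+N^4}\cos2\pi j(s-t).
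$$
The corresponding Gaussian trigonometric polynomial satisfies Assumption 1 with $J=4$ and the Euclidean metric. Let
$$
\mathbf P_0=\operatorname{diag}(1,r),\qquad\mathbf P_\pi=\operatorname{diag}(r,1),\qquad\mathbf P_d=(1,-1)^\top(1,-1),
$$
and put $\ell_i=\operatorname{tr}(\mathbf P_i\mathbf M)/\operatorname{tr}(\mathbf P_i\mathbf W)$ for $i\in\{0,\pi,d\}$.

**Proposition 9.** *Let $a<1$. Under $\boldsymbol\Gamma_N$, as $N\to\infty$, the variables $N^{3/2}Y_w$ and $N^{3/2}Y_{w^\pi}$ have centred normal limits with variances*
$$
v_0^2=(1-a)\ell_0^2+a\ell_d^2,\qquad v_\pi^2=(1-a)\ell_\pi^2+a\ell_d^2 .
$$
*In particular, $\rho(\boldsymbol\Gamma_N)\to\bar\Phi(zv_\pi/v_0)$.*

*Proof.* For $i\in\{0,\pi,d\}$, we have $\gamma_i=\operatorname{tr}(\mathbf P_i\boldsymbol\Gamma_N)$, with constant variance $\operatorname{tr}(\mathbf P_i\mathbf W)+\operatorname{tr}(\mathbf P_i\mathbf M)/N$. So $R_i$ has $2N$ equal eigenvalues $(\ell_i+o(1))/(2N^2)$ and $2N^4$ further eigenvalues of size at most $1/(2N^4)$. After scaling by $N^{3/2}$, the first group contributes a $\mathcal N(0,\ell_i^2)$ limit by the central limit theorem. The second contributes variance at most $1/N$. The last claim follows from (6). ∎

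Take $\mathbf M=(x,1)^\top(x,1)$ and $\mathbf W=(1,-y)^\top(1,-y)+\epsilon\mathbf I$, and let $\epsilon\downarrow0$. The $\ell_i$ then tend to the values in (2). Exchanging $X_1$ and $X_2$, with $r$ fixed, exchanges $w$ and $w^\pi$. Thus, for all $a<1$ and $\alpha<1/2$,
$$
\sup_{\boldsymbol\Gamma}\rho\ge\bar\Phi(z/c),\qquad\inf_{\boldsymbol\Gamma}\rho\le\bar\Phi(cz). \tag{8}
$$
We always have $\ell_0/\ell_\pi\le r^2$, with equality at $x=y=0$. Hence $c(0,r)=r^2$ and $c(a,r)\to r^2$ as $a\downarrow0$. This completes the proof of Theorem 2.

For sharpness in the first part of Corollary 3, take $\mathbf M=\operatorname{diag}(1,k_2)$ and $\mathbf W=\operatorname{diag}(1,k_1)$, or the reverse. For the second part, take $a=0$. By Proposition 9, a factor $k'<r^2$ gives rejection probabilities approaching $\bar\Phi(k'z/r^2)>\alpha$. ∎

### A.3 Proof of Theorem 4 and Corollary 5

The first part of Theorem 4 is (8). The other parts need an inequality that links all three spectra. For $x\in[0,1]$, put
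$$
A_x=\frac{(r+x)^2(1+rx^2)}{(1+rx)^2(r+x^2)},\qquad B_x=\frac{(r^2-1)^2x^2}{(1+rx)^2(r+x^2)} .
$$

**Proposition 10.** *Suppose that $u,v>0$ satisfy*
$$
u(re_1^2+e_2^2)+v(e_1-e_2)^2\le e_1^2+re_2^2\quad\text{for all }e_1,e_2\in\mathbb R. \tag{9}
$$
*Then $\lambda\prec_{\rm w}(A_x/u)\,\mu+(B_x/v)\,\nu$ for every $x\in[0,1]$ and every $\boldsymbol\Gamma$.*

*Proof.* Regard $V_1(t)$ and $V_2(t)$ as elements of $H=L^2(\Omega)$, and define curves in $H\oplus H$ by
$$
g_0=\frac{\big(xV_1+rV_2,\ \sqrt r(V_1-xV_2)\big)}{\sqrt{r+x^2}},\qquad g_\pi=\frac{\big(rxV_1+V_2,\ \sqrt r(V_1-xV_2)\big)}{\sqrt{1+rx^2}},\qquad g_d=(V_2-V_1,\ 0).
$$
Expanding the inner products gives $\langle g_i(s),g_i(t)\rangle=\gamma_i(s,t)$ for $i\in\{0,\pi,d\}$; for $g_0$ and $g_\pi$ the cross-covariances cancel. Hence the operator
$$
C_i=\int_0^1\frac{g_i(t)\otimes g_i(t)}{\|g_i(t)\|^2}\,dt
$$
has the same non-zero eigenvalues as $R_i$. The identity
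$$
(1+rx)(xV_1+rV_2)=(r+x)(rxV_1+V_2)+(r^2-1)x(V_2-V_1)
$$
shows that
$$
g_0=\mathbf Dg_\pi+\sqrt{B_x}\,g_d,\qquad\text{where}\quad\mathbf D=\sqrt{\frac{1+rx^2}{r+x^2}}\ \operatorname{diag}\Big(\frac{r+x}{1+rx},\,1\Big).
$$
Since $r+x\ge1+rx$, we have $\|\mathbf D\|^2=A_x$. Moreover, (9) implies $u\|g_\pi\|^2+v\|g_d\|^2\le\|g_0\|^2$ at every $t$. For $e\in H\oplus H$, the Cauchy–Schwarz inequality therefore gives
$$
\frac{\langle g_0,e\rangle^2}{\|g_0\|^2}\le\frac{\langle g_\pi,\mathbf De\rangle^2}{u\|g_\pi\|^2}+\frac{B_x\langle g_d,e\rangle^2}{v\|g_d\|^2}.
$$
Integration yields $C_0\preceq u^{-1}\mathbf DC_\pi\mathbf D+v^{-1}B_xC_d$. The $j$th eigenvalue of $\mathbf DC_\pi\mathbf D$ is at most $A_x\mu_j$. The claim follows because the sum of the $k$ largest eigenvalues is monotone and subadditive, by Ky Fan's maximum principle. ∎

Write $\tilde\mu=\sqrt{1-a}\,\mu$, $\tilde\nu=\sqrt a\,\nu$ and $\omega=\sqrt{(1-a)/a}$. Then $w^\pi=(\tilde\mu,\tilde\nu)$, and Proposition 10 gives
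$$
w\prec_{\rm w}(A\tilde\mu+B\tilde\nu,\ \tilde\nu),\qquad A=A_x/u,\quad B=\omega B_x/v. \tag{10}
$$

**Proof of the third part.** Take $x=1$, $u=(1-\epsilon)/r$ and $v=\epsilon r/(r+1)$ with $0<\epsilon<1$. Condition (9) holds because
$$
re_1^2+e_2^2\le r(e_1^2+re_2^2),\qquad(e_1-e_2)^2\le(1+1/r)(e_1^2+re_2^2).
$$
Here $A=r/(1-\epsilon)\ge1$ and $B=\omega(r-1)^2/(r\epsilon)$. Hence
$$
w\prec_{\rm w}A(\tilde\mu,\tilde\nu)+B(\tilde\nu,\tilde\mu)\prec_{\rm w}(A+B)\,w^\pi .
$$
The minimum of $A+B$ over $\epsilon$ is $\bar c$. Exchanging $X_1$ and $X_2$ also gives $w^\pi\prec_{\rm w}\bar c\,w$. By the second case of Proposition 8, the chain (7) holds with $k=\bar c$. ∎

**Proof of Corollary 5.** The point $(x,y)=(1,0)$ shows that $c\ge r$. Wherever $\ell_0\ge\ell_\pi$, the fraction in (3) is non-increasing in $a$, and hence so is $c$. The limit as $a\downarrow0$ was found in Section A.2. For $r>1$, the first and third parts of Theorem 4 give
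$$
\bar\Phi(z/r)\le\bar\Phi(z/c)\le\sup_{\boldsymbol\Gamma}\rho\le\bar\Phi(z/\bar c),
$$
and $\bar c\to r$ as $a\uparrow1$. For $r=1$, we have $c=1$ and $\rho=\alpha$. ∎

The second part of Theorem 4 requires a converse to the tail bound of Proposition 7 that is uniform in the weights. We obtain it by Cramér's exponential tilting.

**Proposition 11.** *For each $b\in(0,1)$ there is a $z_0(b)\ge1$ with the following property. For all $w$ and $h>0$, if $z=\sqrt{2\Lambda_w^*(bh)}/b$ is at least $z_0(b)$, then $\Pr(Y_w>h)\ge\bar\Phi(z)$.*

*Proof.* We drop the index $w$ and assume $z\ge1$. The letter $C$ denotes constants that depend only on $b$. Choose $\theta$ with $\Lambda'(\theta)=h$, and set
$$
s_j=2\theta w_j<1,\qquad t_j=\frac{s_j}{1-s_j},\qquad\sigma_m=\sum_js_j^m,
$$
$$
G=\sum_{m\ge3}\sigma_m=\sum_js_j^2t_j,\qquad R=\sum_{m\ge3}\frac{\sigma_m}{2m}.
$$
Then $\theta h=\frac12\sum_{m\ge2}\sigma_m$ and $2\Lambda^*(h)=\sum_{m\ge2}(1-1/m)\sigma_m$. Under the law tilted by $e^{\theta Y}$, the variable $\theta(Y-h)$ is distributed as $\widetilde Y=\frac12\sum_jt_j(\xi_j^2-1)$. Its variance is
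$$
\tau^2=\tfrac12\sum_jt_j^2=\tfrac12\sum_{m\ge2}(m-1)\sigma_m .
$$
Define
$$
\Delta=\frac{z^2}2-\Lambda^*(h),\qquad\mathcal E=\mathrm E\big[e^{-\widetilde Y}\mathbf 1\{\widetilde Y>0\}\big],\qquad M(z)=\mathrm E\big[e^{-z\xi}\mathbf 1\{\xi>0\}\big]=e^{z^2/2}\bar\Phi(z).
$$
Since $\Pr(Y>h)=e^{-\Lambda^*(h)}\mathcal E$, we must show that $e^\Delta\mathcal E\ge M(z)$. Note that $M$ is decreasing, while $zM(z)=\int_0^\infty e^{-v}\varphi(v/z)\,dv$ is increasing and less than one.

*Step 1: bounds for $\Delta$ and $\tau$.* Fix $\delta_0\in(0,1]$ with $(1+\delta_0)^3\le b^{-1/2}$. For $0\le\delta\le\delta_0$, insert $b(1+\delta)\theta$ into the supremum defining $\Lambda^*(bh)$. As $b^{m-2}(1+\delta)^m\le\sqrt b$ for $m\ge3$, this gives
$$
\Delta\ge\frac12\sum_{m\ge2}\sigma_m\Big\{\delta+\frac{1-b^{m-2}(1+\delta)^m}{m}\Big\}\ge-\frac{\delta^2\sigma_2}4+\frac{\delta G}2+(1-\sqrt b)R .
$$
The choice $\delta=0$ shows that $\Delta\ge0$, and so $\sigma_2+G\le4\Lambda^*(h)\le2z^2$. We may therefore choose $\delta=\delta_0G/(2z^2)$, which yields
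$$
\Delta\ge\frac{\delta_0G^2}{8z^2}+(1-\sqrt b)R. \tag{11}
$$
By convexity of $\Lambda^*$, we have $\tau^2\ge2\Lambda^*(h)\ge2\Lambda^*(bh)/b=bz^2$. For an upper bound, use
$$
t_j^2=s_jt_j+s_j^2t_j(1+t_j),\qquad\sum_js_jt_j=\sigma_2+G,\qquad t_j=s_j+s_j^2+s_j^2t_j\le2+G .
$$
Together these give
$$
bz^2\le\tau^2\le z^2+\tfrac12G(3+G)\le(z+G)^2. \tag{12}
$$

*Step 2: large $R$.* By Proposition 7, $\widetilde Y/\tau$ has the law of $g(\xi)$ with $g$ increasing and convex and $g(0)\le0$. This variable has mean zero, variance one and fourth moment at most $15$. Hölder's inequality gives
$$
15^{-1/2}\le\mathrm E|g(\xi)|=2\,\mathrm Eg(\xi)_+\le2\Pr(g(\xi)>0)^{1/2}.
$$
So $\Pr(g(\xi)>0)\ge1/60$, and the zero $x_0$ of $g$ lies in $[0,3]$. Hence $g(x_0+1)^2\bar\Phi(4)\le1$. Convexity now gives $g(x_0+\epsilon)\le C\epsilon$ for $0\le\epsilon\le1$. With (12),
$$
\mathcal E\ge e^{-1}\Pr(0<\widetilde Y\le1)\ge\frac1{C\max(1,\tau)}\ge\frac1{C(z+G)} .
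$$
By (11),
$$
e^\Delta\mathcal E\ge\frac{e^{(1-\sqrt b)R}}{Cz}\cdot\frac{1+\delta_0(G/z)^2/8}{1+G/z}.
$$
The last fraction is bounded below by a positive constant depending only on $b$. Thus there is an $R_0=R_0(b)$ such that $e^\Delta\mathcal E\ge1/z\ge M(z)$ whenever $R\ge R_0$.

*Step 3: $R\le R_0$.* Now the $s_j$ are bounded away from one by a constant depending only on $b$. Hence $G\le\sum_jt_j^3\le C\sigma_3\le CR$, and (12) gives $bz^2\le\tau^2\le z^2+CR$.

By the Berry–Esseen theorem, the Kolmogorov distance between $\widetilde Y$ and $\tau\xi$ is at most $C\sum_jt_j^3/\tau^3\le CR/z^3$. Since $\mathcal E=\int_0^\infty e^{-v}\Pr(0<\widetilde Y\le v)\,dv$, we obtain
$$
\mathcal E\ge M(\tau)-\frac{CR}{z^3}\ge M(z)\Big(1-\frac{CR}{z^2}\Big).
$$
The second inequality uses $M(\tau)\ge M(z)\min(1,z/\tau)$ and $M(z)\ge M(1)/z$. For $z$ larger than some $z_0(b)$, we have $e^{(1-\sqrt b)R}(1-CR/z^2)\ge1$ for all $R\in[0,R_0]$. By (11), the proof is complete. ∎

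**Proof of the second part of Theorem 4.**

*Step 1: the best constants in (10).* By (3), the function
$$
\Psi(x,y)=c^2\Big(\frac{\ell_\pi}{\ell_0}\Big)^2+\frac{c^2-1}{\omega^2}\Big(\frac{\ell_d}{\ell_0}\Big)^2
$$
has minimum one on $[0,1]^2$. Recall that $c\ge r>1$. We have
$$
\partial_x\log\frac{\ell_\pi}{\ell_0}=\frac{2(r^2-1)x}{(1+rx^2)(r+x^2)},
$$
and the same formula holds in $y$. Furthermore, for $x<1$,
$$
\partial_x\log\frac{\ell_d}{\ell_0}=-\frac{2(r+x)}{(1-x)(r+x^2)},\qquad\partial_y\log\frac{\ell_d}{\ell_0}=-\frac{2(1-ry)}{(1+y)(1+ry^2)} .
$$
Thus $\partial_x\Psi<0$ at $x=0$. At $x=1$ the second summand of $\Psi$ vanishes to fourth order, so $\partial_x\Psi>0$. For $x<1$, the derivative $\partial_y\Psi$ is negative at $y=0$ and positive for $y\ge1/r$. A minimizer $(x,y)$ therefore lies in $(0,1)\times(0,1/r)$.

Let $p$ and $1-p$ be the two summands of $\Psi$ at this point. The equations $\partial_x\Psi=\partial_y\Psi=0$ give
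$$
p=\frac{(r+x)(1+rx^2)}{(1+rx)(r+x^2)}=\frac{(1-ry)(r+y^2)}{(r-y)(1+ry^2)},
$$
$$
1-p=\frac{(r^2-1)x(1-x)}{(1+rx)(r+x^2)}=\frac{(r^2-1)y(1+y)}{(r-y)(1+ry^2)} .
$$
Choose
$$
u=\frac{1-ry}{r-y}=p\,\frac{1+ry^2}{r+y^2},\qquad v=\frac{(r^2-1)y}{(r-y)(1+y)}=(1-p)\frac{1+ry^2}{(1+y)^2}.
$$
Condition (9) holds, since its right side minus its left side equals $(v/y)(ye_1+e_2)^2$. Also
$$
A_x=p^2\,\frac{r+x^2}{1+rx^2},\qquad B_x=(1-p)^2\,\frac{r+x^2}{(1-x)^2}.
$$
The constants in (10) are therefore
$$
A=p\,\frac{\ell_0}{\ell_\pi}=c\sqrt p,\qquad B=\omega(1-p)\frac{\ell_0}{\ell_d}=\sqrt{(c^2-1)(1-p)} .
$$

*Step 2: comparison of all cumulants.* For $m\ge2$, the Cauchy–Schwarz and Jensen inequalities give
$$
(A\tilde\mu_j+B\tilde\nu_j)^m\le\big\{c^2\tilde\mu_j^2+(c^2-1)\tilde\nu_j^2\big\}^{m/2}\le(2c^2-1)^{m/2-1}\big\{c^2\tilde\mu_j^m+(c^2-1)\tilde\nu_j^m\big\}.
$$
Put $b=\sqrt{2r^2-1}/r^2<1$. Since $c\ge r$, we have $\sqrt{2c^2-1}\le bc^2$. Power sums preserve $\prec_{\rm w}$, so adding $\tilde\nu_j^m$ and summing over $j$ yields, by (10),
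$$
\sum_jw_j^m\le c^2(bc^2)^{m-2}\sum_j(w^\pi_j)^m\qquad\text{for all }m\ge2 .
$$
The case $m=2$ bounds the ratio of the standard deviations by $c$. Summing over $m$ gives $\Lambda_w\big(\theta/(bc^2)\big)\le\Lambda_{w^\pi}(\theta)/(b^2c^2)$, and hence
$$
\Lambda_w^*(h)\ge\frac{\Lambda_{w^\pi}^*(bh)}{b^2c^2}\qquad\text{for all }h>0. \tag{13}
$$

*Step 3: comparison of quantiles.* Set $\alpha_0(r)=\bar\Phi(z_0(b))$, and let $z\ge z_0(b)$. Choose $h$ with $\sqrt{2\Lambda^*_{w^\pi}(bh)}/b=z$. Proposition 11 gives $h\le q_{w^\pi}(z)$. By (13) and Proposition 7, $\Pr(Y_w>h)\le\bar\Phi(z/c)$. Therefore
$$
q_w(z/c)\le q_{w^\pi}(z).
$$
Exchanging $X_1$ and $X_2$ and replacing $z$ with $cz$ gives $q_{w^\pi}(z)\le q_w(cz)$. By (6), $\bar\Phi(cz)\le\rho(\boldsymbol\Gamma)\le\bar\Phi(z/c)$ for every $\boldsymbol\Gamma$. Together with (8), this proves both equalities. ∎

### A.4 Proof of Proposition 6

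Let $U_N$ be a centred Gaussian process with covariance $N^{-1}\sum_{j=1}^N\cos2\pi j(s-t)$, independent of $\xi_1$ and $\xi_2$. Set $X_1=U_N+2\xi_1$ and $X_2=U_N+\xi_2$. This null model satisfies Assumption 1, and $Z_d$ is constant in $t$.

The variables $U_N(i/N)$, $0\le i<N$, are independent standard normal. Hence $d_N=\mathrm E\sup_t|U_N(t)|\to\infty$. The variance of this supremum is at most one by the Gaussian Poincaré inequality, so $\sup_t|U_N(t)|/d_N\to1$ in probability. In distribution,
$$
Z_0=\frac{\sqrt{1+r}\,U_N+\sqrt{4+r}\,\xi}{\sqrt{5+2r}},\qquad Z_\pi=\frac{\sqrt{1+r}\,U_N+\sqrt{1+4r}\,\xi}{\sqrt{2+5r}},
$$
with $\xi$ independent of $U_N$. After division by $d_N^2$, the null limit and the permutation limit of $S_n$ thus converge in probability, as $N\to\infty$, to
$$
\sqrt{1-a}\,\frac{1+r}{5+2r}\qquad\text{and}\qquad\sqrt{1-a}\,\frac{1+r}{2+5r},
$$
respectively. For $r>1$ the first constant is strictly larger. Fixing $N$ large and then letting $n\to\infty$ proves the claim. ∎
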